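\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{\textbf{Odd-order edge scaling in Schur measures\\ and unitary matrix models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schur measure with two independent sets of finitely many real couplings, or equivalently the unitary matrix model with a complex action.
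At a critical point of any integer order $p\ge2$ that satisfies a contour condition, we prove that the edge scaling limit is one of a family of functions $F_{a,b}$ with $a+b=p$.
Each of them arises from a non-empty open set of critical couplings.
We show that $|F_{a,b}(s)|$ decays like $|s|^{-(p+1)/(12p)}\exp(-C|s|^{2(p+1)/p})$ as $s\to-\infty$, where $C$ is given by the $a$-th extremum of the Legendre polynomial $P_p$, and that the free energy has a transition of order $2(p+1)/p$.
For these models this proves the left tail and the phase transition conjectured by Kimura and Zahabi, including all odd $p$.
Their conjectured right tail holds only as an envelope: for $a\ne b$, and so for every odd $p$, the limit oscillates about $1$ and is not a distribution function.
\end{abstract}

\tableofcontents

\section{Introduction}

The Tracy--Widom distribution~\cite{TW} has two roles in the theory of random partitions.
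It is the limit law of the first row under the Plancherel measure~\cite{BDJ}, and it is the crossover function of the third-order transition in the Gross--Witten--Wadia matrix model~\cite{GW,Wadia}.
The two are linked by an exact identity, which extends to the Schur measure~\cite{Ok,BO}.
This measure has two sequences of couplings, $t$ and $\tilde t$, and the weight of the event $\lambda_1\le N$ is an integral over $\mathrm{U}(N)$.

For $t=\tilde t$, tuning the couplings produces critical points of every even order $p$.
The matrix models go back to Periwal and Shevitz~\cite{PS}.
The corresponding higher-order Tracy--Widom distributions were introduced by Le Doussal, Majumdar and Schehr~\cite{LMS}, and their large gap asymptotics were established by Cafasso, Claeys and Girotti~\cite{CCG}.
They were obtained from the Schur measure by Betea, Bouttier and Walsh~\cite{BBW} and by Kimura and Zahabi~\cite{KZ1}.
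See~\cite{Walsh,AK} for split Fermi seas and for the shifted Schur measure.

Odd orders require $t\neq\tilde t$.
Kimura and Zahabi~\cite{KZ1} asked for the limit $F_p$ in this case.
They conjectured that for every $p$, up to numerical factors,
\begin{equation}\label{eq:conj}
-\log F_p(s)\sim|s|^{\frac{2(p+1)}{p}}\quad(s\to-\infty),\qquad
1-F_p(s)\sim s^{-\frac{p+1}{p}}\exp\big(-s^{\frac{p+1}{p}}\big)\quad(s\to+\infty),
\end{equation}
and that the matrix model has a transition of order $2(p+1)/p$; see also~\cite{KZ2}.
Kernels of odd order have been studied as cusp kernels of Pearcey type~\cite{ACvM,KZ3}, and the large gap problem for the Pearcey kernel on a bounded interval is solved in~\cite{DXZ}.
To our knowledge, the edge problem has remained open.
The difficulty is that the kernel is not Hermitian and the matrix weight is not positive, so no energy minimization selects the dominant saddle.

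In this paper we solve the problem for critical points that pinch the integration contours of the kernel, in the sense of Definition~\ref{def:class}.
Such points fall into classes labelled by positive integers $(a,b)$ with $a+b=p$, and the known distributions are the cases $a=b$.
For every class we prove the scaling limit (Theorem~\ref{thm:edge}), both tails (Theorem~\ref{thm:tails}), and the order of the transition (Theorem~\ref{thm:free}).
For example, for $p=3$ the limit satisfies
\begin{align}
F_{1,2}(s)&=\kappa\,|s|^{-1/9}\exp\Big(-\frac{9\cdot5^{1/3}}{200}|s|^{8/3}\Big)(1+o(1)),&& s\to-\infty,\\
1-F_{1,2}(s)&=\frac{\ee^{-\frac98s^{4/3}}}{9\pi s^{4/3}}\Big[\cos\Big(\frac{3\sqrt3}{8}s^{4/3}+\frac\pi6\Big)+o(1)\Big],&& s\to+\infty.
\end{align}
Here $\kappa$ is a non-zero real constant, whose value and sign we do not determine.

Our method is the steepest descent analysis of Riemann--Hilbert problems~\cite{DZ,DKMVZ}, which was applied to Hermitian cases in~\cite{BDJ,CCG}.
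Formal planar solutions labelled by the extrema of Legendre polynomials occur in the string theory literature~\cite{KMS}.
What has to be shown is which of them governs the determinant, and this is a global question about the signs of a harmonic function.
We answer it for all $(a,b)$ at once.
Scale invariance gives a first-order equation for the phase on the spectral curve, and its solution displays the required signs along explicit broken lines (Lemma~\ref{lem:signs}).

Section~\ref{sec:schur} defines the models.
Sections~\ref{sec:wave} and~\ref{sec:kernel} derive the limits of the wave functions, the kernel and the gap probability.
Section~\ref{sec:TW} states the tails and the phase transition, and proves the parts that concern the right of the edge.
Section~\ref{sec:example} constructs a model in every class.
Section~\ref{sec:curve} treats the left of the edge through the spectral curve.

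\section{Schur measure with unequal couplings}\label{sec:schur}

Let $t=(t_n)_{n\ge1}$ and $\tilde t=(\tilde t_n)_{n\ge1}$ be real sequences with finitely many non-zero terms, and let $\epsilon>0$.
We write $s_\lambda(t)$ for the Schur function with power sums $nt_n$.
The Schur measure is
\begin{equation}
\mu(\lambda)=\frac1Z\,s_\lambda(t/\epsilon)\,s_\lambda(\tilde t/\epsilon),\qquad
Z=\exp\Big(\epsilon^{-2}\sum_n nt_n\tilde t_n\Big).
\end{equation}
It has total mass one, but it may take negative values.
There are two wave functions, $J$ and $\tilde J$, defined by
\begin{equation}
\mathsf J(z)=\exp\Big(\frac1\epsilon\sum_n(t_nz^n-\tilde t_nz^{-n})\Big)=\sum_{n\in\mathbb Z}J(n)z^n,\qquad
\frac1{\mathsf J(z)}=\sum_{n\in\mathbb Z}\tilde J(n)z^{-n}.
\end{equation}
The points $\lambda_i-i+\frac12$ have determinantal correlations with the kernel~\cite{Ok}
\begin{equation}\label{eq:K}
K(r,r')=\oint\!\!\oint_{|z|>|w|}\frac{\dd z\,\dd w}{(2\pi\ii)^2}\,\frac{\mathsf J(z)}{\mathsf J(w)}\,\frac{z^{-r-1/2}w^{r'-1/2}}{z-w}.
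\end{equation}
Put $\mathcal Z_N=Z\sum_{\lambda_1\le N}\mu(\lambda)$.
The identities of Gessel and of Borodin and Okounkov~\cite{BO} state that
\begin{align}
\mathcal Z_N&=\int_{\mathrm U(N)}\det f(U)\,\dd U,\qquad f(z)=\exp\Big(-\frac1\epsilon\sum_n(t_nz^n+\tilde t_nz^{-n})\Big),\label{eq:Gessel}\\
\mathcal Z_N/Z&=\det(1-H\tilde H),\qquad H_{ij}=J(N+1+i+j),\quad\tilde H_{ij}=\tilde J(N+1+i+j),\label{eq:BO}
\end{align}
where $i,j\ge0$.
The integral~\eqref{eq:Gessel} is the $N\times N$ Toeplitz determinant with symbol $f$.

We define
\begin{equation}
v(z)=\sum_nn(t_nz^n+\tilde t_nz^{-n}),\qquad\beta=v(1),\qquad
S_\gamma(z)=\sum_n(t_nz^n-\tilde t_nz^{-n})-\gamma\log z.
\end{equation}
Then $zS_\gamma'=v-\gamma$, and for $\gamma=\epsilon N$ we have $E(z):=\mathsf J(z)z^{-N}=\ee^{S_\gamma(z)/\epsilon}$.
Throughout, $a$ and $b$ are positive integers and
\begin{equation}
p=a+b,\qquad\sigma=(-1)^{a+1},\qquad\theta_k=\frac{\pi k}{p+1}.
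\end{equation}

\begin{definition}\label{def:class}
The couplings are of \emph{class $(a,b)$} if $\beta>0$ and the following hold.
\begin{enumerate}
\item[(i)] $v(z)=\beta+\sigma\alpha(z-1)^p+O((z-1)^{p+1})$ with $\alpha>0$.
\item[(ii)] There are piecewise smooth Jordan curves $\Gamma_\out$ and $\Gamma_\inn$ around the origin, the second inside the first, which meet only at $z=1$.
Near this point they are the rays $\arg(z-1)=\pm\theta_a$ and $\arg(z-1)=\pm\theta_{a+1}$, respectively.
Away from it, $\re S_\beta<S_\beta(1)$ on $\Gamma_\out$ and $\re S_\beta>S_\beta(1)$ on $\Gamma_\inn$.
\end{enumerate}
\end{definition}

Condition (i) is the multicritical tuning of~\cite{KZ1}.
With $W_k(\zeta)=(-1)^{k+1}\zeta^{p+1}/(p+1)$ and $W=W_a$, it says that
\begin{equation}\label{eq:local}
S_\beta(z)-S_\beta(1)=\alpha W(z-1)+O((z-1)^{p+2}).
\end{equation}
Thus the directions $\theta_k$, $k\in\mathbb Z$, are the centres of alternating valleys and hills of the harmonic function $\psi=\re S_\beta-S_\beta(1)$.
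By compactness there is $c_0>0$ such that
\begin{equation}\label{eq:global}
\psi\le-c_0|z-1|^{p+1}\ \text{ on }\Gamma_\out,\qquad \psi\ge c_0|z-1|^{p+1}\ \text{ on }\Gamma_\inn.
\end{equation}
These bounds persist under small changes of finitely many couplings that keep $v-\beta$ vanishing to order $p$ at $z=1$.
Hence each class is open among the critical couplings of order $p$ and of bounded degree.

The choice of adjacent directions in (ii) is forced by the sign conditions.
Indeed, suppose that a further hill and a further valley lay between the two curves.
By the maximum principle, a path on which $\psi>0$ leads from the hill next to $\Gamma_\out$ to a point of $\Gamma_\inn$.
This path and an arc of $\Gamma_\inn$ enclose the further valley, contrary to the minimum principle.

Finally, exchanging $t$ and $\tilde t$ preserves $\mathcal Z_N$ and replaces $S_\gamma(z)$ by $-S_\gamma(1/z)$.
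It therefore exchanges the classes $(a,b)$ and $(b,a)$.

\section{Wave function analysis}\label{sec:wave}

Let $\mathcal C_k$ denote a simple contour with straight ends that comes from infinity in the direction $-\theta_k$ and leaves in the direction $\theta_k$.
In the integrals below, each end may be rotated by less than $\theta_{1/2}$.
For $1\le k\le p-1$ we set
\begin{equation}
\Ai_{p,k}(x)=\int_{\mathcal C_k}\frac{\dd\zeta}{2\pi\ii}\,\ee^{W_k(\zeta)-x\zeta}.
\end{equation}
The ordinary Airy function is $\Ai_{2,1}$.
Note that $-W_a(-\zeta)=W_b(\zeta)$, and that $\zeta\mapsto-\zeta$ takes $\mathcal C_{a+1}$ to $\mathcal C_b$ with reversed orientation.

For couplings of class $(a,b)$, we put
\begin{equation}
L=(\alpha/\epsilon)^{\frac1{p+1}},\qquad z=1+\zeta/L.
\end{equation}
We replace the part of $\Gamma_\out$ in $|\zeta|<1$ by the arc $|\zeta|=1$, $|\arg\zeta|\le\theta_a$.
In the $\zeta$-plane the two curves then stay a fixed distance apart, and they tend to contours $\mathcal C_a$ and $\mathcal C_{a+1}$.
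Let $n=\beta/\epsilon+Lx+O(1)$ be an integer.
By~\eqref{eq:local},
\begin{equation}\label{eq:pointwise}
\mathsf J(z)z^{-n}/\mathsf J(1)\longrightarrow\ee^{W(\zeta)-x\zeta}\qquad(\epsilon\to0).
\end{equation}
Since $\log|z|=O(|z-1|)$ on the curves, \eqref{eq:global} gives
\begin{equation}\label{eq:dominate}
\big|\mathsf J(z)z^{-n}/\mathsf J(1)\big|^{\pm1}\le\exp\big(-c_0|\zeta|^{p+1}+O(1+|\zeta|)\big),
\end{equation}
with the upper sign on the outer curve and the lower sign on the inner one.
By dominated convergence,
\begin{equation}
L\,\mathsf J(1)^{-1}J(n)\longrightarrow\Ai_{p,a}(x),\qquad L\,\mathsf J(1)\,\tilde J(n)\longrightarrow\Ai_{p,b}(x).
\end{equation}
So the two wave functions have different limits when $a\ne b$.

For large positive arguments we need descent contours.
Put $\omega_k=\pi(k-1)/p$.
The points $\ee^{\pm\ii\omega_k}$ are simple saddles of $W_k(\zeta)-\zeta$, with values $-\frac p{p+1}\ee^{\pm\ii\omega_k}$ and second derivatives $p\,\ee^{\mp\ii\omega_k}$.

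\begin{lemma}\label{lem:descent}
The contour $\mathcal C_k$ can be deformed to a contour $\mathcal D_k$ on which $\re(W_k(\zeta)-\zeta)$ attains its maximum only at $\ee^{\pm\ii\omega_k}$.
As $\tau\to\infty$, the saddle $\ee^{\ii\omega}$, $\omega\in\{\pm\omega_k\}$, contributes
\begin{equation}\label{eq:saddle}
\frac{\ee^{\ii\omega/2}}{\sqrt{2\pi p\tau}}\exp\Big(-\frac{p\tau}{p+1}\ee^{\ii\omega}\Big)\big(1+O(\tau^{-1})\big)
\end{equation}
to $\int_{\mathcal D_k}\ee^{\tau(W_k(\zeta)-\zeta)}\dd\zeta/(2\pi\ii)$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_k$ and $M=\re(W_k-\zeta)$.

If $\omega<\pi/2$, then $\omega<\theta_k\le\pi/2$ and $\theta_k<\omega+\pi/p$.
Take the part of the line $\re\zeta=\cos\omega$ with $|\arg\zeta|\le\theta_k$, and continue it along the rays $\arg\zeta=\pm\theta_k$ if $\theta_k<\pi/2$.
On the line, $\dd M/\dd(\im\zeta)=-|\zeta|^p\sin p(\arg\zeta-\omega)$.
The critical points on this part have $|\arg\zeta|\le\omega$, hence $|\zeta|\le1$, and the values there are $(\pm|\zeta|^p/(p+1)-1)\cos\omega$.
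The largest is at the saddles, beyond which $M$ decreases along the line and along the rays.

If $\omega>\pi/2$, take the rays $\zeta=r\ee^{\pm\ii\omega}$, $r\ge0$.
There $M=(r^{p+1}/(p+1)-r)\cos\omega$ is largest at $r=1$.
The ends are allowed because $(p+1)(\theta_k-\omega)=\pi-\omega<\pi/2$.

If $\omega=\pi/2$, then $M=0$ on the imaginary axis and $W_k'(\ii y)-1=|y|^p-1$.
Take $\zeta=\ii y+\delta(1-|y|)$ with small $\delta>0$.
Integration in the horizontal direction bounds $M$ above by a negative multiple of $(1-|y|)^2(1+|y|)^{p-1}$.

In each case the contour crosses $\ee^{\ii\omega}$ at an angle less than $\pi/4$ from the steepest direction $\ii\ee^{\ii\omega/2}$.
Laplace's method and conjugation symmetry give~\eqref{eq:saddle}.
\end{proof}

\section{Kernel analysis}\label{sec:kernel}

We first write~\eqref{eq:BO} in a form in which the contours can be moved (compare~\cite{BDR}).
On circles $|z|>1>|w|$ we have
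\[
H_{ij}=\oint E(z)z^{-i-j-2}\frac{\dd z}{2\pi\ii},\qquad\tilde H_{ij}=\oint E(w)^{-1}w^{i+j}\frac{\dd w}{2\pi\ii}.
\]
Expand the determinant in minors, and use the formulas of Andr\'eief and Cauchy--Binet together with $\sum_{j\ge0}z^{-j-1}w^j=(z-w)^{-1}$.
This gives
\begin{equation}\label{eq:series}
\frac{\mathcal Z_N}Z=\sum_{n\ge0}\frac{(-1)^n}{n!^2}\oint\!\cdots\!\oint\Big[\det_{1\le i,j\le n}\frac1{z_i-w_j}\Big]^2\prod_{i=1}^n\frac{E(z_i)}{E(w_i)}\frac{\dd z_i\,\dd w_i}{(2\pi\ii)^2}.
\end{equation}
The circles may now be replaced by any two disjoint nested curves around the origin.

For disjoint contours $\mathcal C_a\ni\zeta,\zeta_i$ and $\mathcal C_{a+1}\ni\xi,\xi_i$, we define
\begin{align}
K_{a,b}(x,y)&=\iint\frac{\dd\zeta\,\dd\xi}{(2\pi\ii)^2}\,\frac{\ee^{W(\zeta)-x\zeta-W(\xi)+y\xi}}{\zeta-\xi},\\
F_{a,b}(s)&=\sum_{n\ge0}\frac{(-1)^n}{n!^2}\int\!\cdots\!\int\Big[\det_{1\le i,j\le n}\frac1{\zeta_i-\xi_j}\Big]^2\prod_{i=1}^n\frac{\ee^{W(\zeta_i)-s\zeta_i}}{\ee^{W(\xi_i)-s\xi_i}}\frac{\dd\zeta_i\,\dd\xi_i}{(2\pi\ii)^2}.\label{eq:F}
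\end{align}
If the contours are at distance $\delta$, Hadamard's inequality bounds the squared determinant by $n^n\delta^{-2n}$.
Hence $F_{a,b}$ is entire.
It is real on the real axis, and $F_{a,b}=F_{b,a}$.

\begin{theorem}\label{thm:edge}
Let the couplings be of class $(a,b)$, and let $x,y,s\in\mathbb R$.
If $r$, $r'$ and $N$ equal $\beta/\epsilon+Lx$, $\beta/\epsilon+Ly$ and $\beta/\epsilon+Ls$ up to $O(1)$, then
\begin{equation}
\lim_{\epsilon\to0}LK(r,r')=K_{a,b}(x,y),\qquad\lim_{\epsilon\to0}\mathcal Z_N/Z=F_{a,b}(s).
\end{equation}
If $|a-b|\le1$, then moreover
\begin{equation}\label{eq:halfline}
K_{a,b}(x,y)=\int_0^\infty\Ai_{p,a}(x+u)\Ai_{p,b}(y+u)\,\dd u,\qquad F_{a,b}(s)=\det(1-K_{a,b})_{(s,\infty)}.
\end{equation}
\end{theorem}

\begin{proof}
Use the curves of Section~\ref{sec:wave} in~\eqref{eq:K} and~\eqref{eq:series}.
The factors $\mathsf J(1)$ cancel, and in~\eqref{eq:series} so do the powers of $L$.
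The limits follow from~\eqref{eq:pointwise}, \eqref{eq:dominate} and Hadamard's inequality by dominated convergence.

If $|a-b|\le1$, then $\theta_a\le\pi/2\le\theta_{a+1}$, so we can choose $\re\zeta\ge1$ and $\re\xi\le-1$.
Both Airy functions are then $O(\ee^{-x})$ as $x\to+\infty$, and $(\zeta-\xi)^{-1}=\int_0^\infty\ee^{-u(\zeta-\xi)}\dd u$.
This gives the formula for the kernel, which on $(s,\infty)$ is a product of two Hilbert--Schmidt Hankel operators.
The computation leading to~\eqref{eq:series}, with integrals in place of sums, turns its determinant into~\eqref{eq:F}.
\end{proof}

For odd $p$, the function $F_p:=F_{(p-1)/2,(p+1)/2}$ is thus a Fredholm determinant on a half-line, of the kind asked for in~\cite{KZ1}.
For $p=3$ the contour $\mathcal C_1$ is one half of the cross that defines the Pearcey kernel.

\section{Tracy--Widom functions of arbitrary order}\label{sec:TW}

Let $c$ be the $a$-th largest zero of $P_p'$, where $P_p$ is the Legendre polynomial.
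We define
\begin{equation}\label{eq:constants}
C_{a,b}=\frac{p^2}{8(p+1)(p+2)}\,\frac{1-c^2}{|P_p(c)|^{2/p}},\qquad
d_{a,b}=\frac{2p}{p+1}\sin\frac\pi p\,\sin\frac{\pi a}p,
\end{equation}
and the real trigonometric sum
\begin{equation}
\Theta_{a,b}(\tau)=\sum_{\omega\in\{\pm\omega_a\}}\ \sum_{\omega'\in\{\pm\omega_b\}}\frac{\ee^{\ii(\omega+\omega')/2}}{(\ee^{\ii\omega}+\ee^{\ii\omega'})^2}\exp\Big(-\frac{\ii p\tau}{p+1}(\sin\omega+\sin\omega')\Big).
\end{equation}
The set $\{\pm\omega_1\}$ has the single element $0$.

\begin{theorem}\label{thm:tails}
Let $a,b\ge1$.
\begin{enumerate}
\item[(i)] There is a real constant $\kappa_{a,b}\ne0$ such that, as $s\to-\infty$,
\begin{equation}
F_{a,b}(s)=\kappa_{a,b}\,|s|^{-\frac{p+1}{12p}}\exp\Big(-C_{a,b}|s|^{\frac{2(p+1)}p}\Big)\Big(1+O\big(|s|^{-\frac{p+1}p}\big)\Big).
\end{equation}
\item[(ii)] As $s\to+\infty$, with $\tau=s^{(p+1)/p}$,
\begin{equation}\label{eq:right}
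1-F_{a,b}(s)=\frac{\ee^{-d_{a,b}\tau}}{2\pi p\tau}\big(\Theta_{a,b}(\tau)+O(\tau^{-1})\big).
\end{equation}
If $a\ne b$, then $1-F_{a,b}$ changes sign infinitely often.
\end{enumerate}
\end{theorem}

For $a=b=1$ these are the classical tails $|s|^{-1/8}\ee^{-|s|^3/12}$ and $\ee^{-4s^{3/2}/3}/(16\pi s^{3/2})$.
For $a=b$ we have $c=0$, and $C_{a,a}$ is the leading coefficient found in~\cite{LMS,CCG}.
Part (i) is proved in Section~\ref{sec:curve}.

\begin{proof}[Proof of (ii)]
Rescale the variables in~\eqref{eq:F} by $s^{1/p}$, so that the exponents become $\tau(W(\zeta)-\zeta)$.
By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:gap}
\min_{-\mathcal D_b}\re(W-\zeta)-\max_{\mathcal D_a}\re(W-\zeta)=\frac p{p+1}(\cos\omega_a+\cos\omega_b)=d_{a,b}>0.
\end{equation}
In particular $\mathcal D_a$ and $-\mathcal D_b$ are disjoint, so we may use them as the contours.
The terms with $n\ge2$ sum to $O(\ee^{-2d_{a,b}\tau})$.
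The term $n=1$ is evaluated by~\eqref{eq:saddle}, with $(\zeta-\xi)^{-2}$ taken at the saddles.
This gives~\eqref{eq:right}.

Since $\omega_a+\omega_b<\pi$, we have $\sin\omega_a\ne\sin\omega_b$ when $a\ne b$.
The frequencies of $\Theta_{a,b}$ are then distinct and non-zero.
So $\Theta_{a,b}$ is a non-zero almost periodic function of mean zero, and $\liminf\Theta_{a,b}<0<\limsup\Theta_{a,b}$.
\end{proof}

By Theorem~\ref{thm:edge}, every Schur measure of class $(a,b)$ with $a\ne b$ therefore has negative weights for all small $\epsilon$.

\subsection{Multicritical phase transition}

The free energy concerns the regime in which $\gamma=\epsilon N$ is fixed.
There $s=(N-\beta/\epsilon)/L$ diverges, so its behavior does not follow from Theorems~\ref{thm:edge} and~\ref{thm:tails}.
The next result covers this regime and the whole intermediate range to the left of the edge.

\begin{theorem}\label{thm:free}
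Let the couplings be of class $(a,b)$.
There is $\delta_0>0$ such that, for $0<|\gamma-\beta|<\delta_0$,
\begin{equation}
\mathcal F(\gamma):=\lim_{\epsilon\to0,\ \epsilon N\to\gamma}\epsilon^2\log|\mathcal Z_N/Z|=
\begin{cases}0&(\gamma>\beta),\\-I(\gamma)&(\gamma<\beta).\end{cases}
\end{equation}
Here $I$ is a convergent power series in $(\beta-\gamma)^{1/p}$, and
\begin{equation}\label{eq:I}
I(\gamma)=C_{a,b}\,\alpha^{-2/p}(\beta-\gamma)^{\frac{2(p+1)}p}\big(1+O((\beta-\gamma)^{1/p})\big).
\end{equation}
Moreover, there is $s_0>0$ such that, uniformly for small $\epsilon$, $\epsilon N>\beta-\delta_0$ and $s\le-s_0$,
\begin{equation}\label{eq:uniform}
\log|\mathcal Z_N/Z|=-\epsilon^{-2}I(\epsilon N)\Big(1+O\big(|s|^{-\frac{p+1}p}\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof for $\gamma>\beta$]
Put $\gamma-\beta=\alpha\eta^p$ and $z=1+\eta\zeta$.
As $\eta\to0$, the function $(S_\gamma(z)-S_\gamma(1))/(\alpha\eta^{p+1})$ tends to $W(\zeta)-\zeta$ locally uniformly.
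By~\eqref{eq:global}, its real part is at most $-c_0|\zeta|^{p+1}/\alpha+O(|\zeta|)$ on $\Gamma_\out$ and at least $c_0|\zeta|^{p+1}/\alpha-O(|\zeta|)$ on $\Gamma_\inn$.
Inside a large fixed disc of the $\zeta$-plane, replace the two curves by $\mathcal D_a$ and $-\mathcal D_b$.
Join the pieces along the boundary circle, within their valleys and hills.
By~\eqref{eq:gap}, for small $\eta$ the maximum of $\re S_\gamma$ on the outer curve is smaller than its minimum on the inner curve.
The series~\eqref{eq:series} now shows that $\mathcal Z_N/Z\to1$.
\end{proof}

The case $\gamma<\beta$ is proved in Section~\ref{sec:curve}.

\section{Example: minimal models}\label{sec:example}

We show that every class occurs.
Take $v(z)=\beta-(1-z)^a(1-z^{-1})^b$, that is,
\begin{equation}\label{eq:minimal}
t_n=\frac{(-1)^{n+1}}n\binom p{b+n},\qquad\tilde t_n=\frac{(-1)^{n+1}}n\binom p{a+n},\qquad\beta=\binom pa,\qquad\alpha=1.
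\end{equation}
For $a=b$ these are, up to scale, the minimal models of~\cite{PS,BBW}.
The simplest odd model has $t_1=1$, $\tilde t_1=3$, $\tilde t_2=-\frac12$ and $\beta=3$.

\begin{proposition}
The couplings~\eqref{eq:minimal} are of class $(a,b)$.
\end{proposition}

\begin{proof}
Condition (i) is clear.
The only critical point of $\psi=\re S_\beta-S_\beta(1)$ in $\mathbb C\setminus\{0\}$ is $z=1$.
The zero set of $\psi$ has $2p+2$ branches at $1$, in the directions $\theta_{k+1/2}$.
It has $2a$ branches at $\infty$ and $2b$ branches at $0$.
Since $2p+2>2a+2b$, some branch leaving $1$ returns to $1$ and forms a Jordan curve $\Gamma$.

By the maximum principle, $\Gamma$ surrounds the origin.
It is unique, since $\psi$ would vanish identically between two such curves.
Hence $\Gamma$ is symmetric about the real axis, and $(1,\infty)$ lies outside it.
Of the other $2p$ branches at $1$, exactly $2a$ go to $\infty$ and $2b$ go to $0$.
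So $2a$ of them lie outside $\Gamma$, and $\Gamma$ leaves $1$ in the directions $\pm\theta_{a+1/2}$.

The gradient of $\psi$ does not vanish on $\Gamma\setminus\{1\}$, so $\psi$ has a constant sign along each side.
By~\eqref{eq:local}, it is negative outside and positive inside.
Pushing $\Gamma$ slightly to the two sides gives $\Gamma_\out$ and $\Gamma_\inn$.
\end{proof}

\section{Spectral curve and semi-classical analysis}\label{sec:curve}

We now prove Theorem~\ref{thm:tails}(i) and the rest of Theorem~\ref{thm:free}.
Fix couplings of class $(a,b)$.
By symmetry we assume $a\le b$.
Write $c=\cos\vartheta$ and $m=|P_p(c)|$.
Then $0<\vartheta\le\pi/2$, with equality only for $a=b$.
Since the extrema of $P_p$ alternate in sign, $\sigma P_p(c)=-m$.
For $\gamma=\epsilon N<\beta$ we use the variables
\begin{equation}\label{eq:scaling}
\beta-\gamma=\alpha m\eta^p,\qquad z=1+\eta\zeta,\qquad\tau=\frac{\alpha\eta^{p+1}}\epsilon=\Big(\frac{|s|}m\Big)^{\frac{p+1}p}.
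\end{equation}
Then $E(z)/E(1)=\ee^{\tau\Sigma_\eta(\zeta)}$, where
\begin{equation}
\Sigma_\eta(\zeta)=\int_0^\zeta\frac{v_\eta(\xi)\,\dd\xi}{1+\eta\xi},\qquad
v_\eta(\zeta)=\frac{v(1+\eta\zeta)-\gamma}{\alpha\eta^p}=\sigma\zeta^p+m+O(\eta).
\end{equation}
The function $v_\eta$ is analytic in $\eta$ at $\eta=0$.

\subsection{The spectral curve}

For $u$ in the upper half-plane, let $R(\zeta)=\sqrt{(\zeta-u)(\zeta-\bar u)}$, with $R\sim\zeta$ at infinity.
Let $\nu$ be the arcsine probability measure on the segment $[\bar u,u]$.
With $\rho=|u|$ and $x=\cos\arg u$, we have
\[
\int\frac{\dd\nu(\xi)}{\zeta-\xi}=\frac1{R(\zeta)}\quad(|\zeta|>\rho),\qquad\int\xi^k\,\dd\nu(\xi)=\rho^kP_k(x).
\]
We fix the branch point $u$ by the two real equations
\begin{equation}\label{eq:endpoints}
\int v_\eta(\xi)\,\dd\nu(\xi)=0,\qquad\int\frac{\xi\,v_\eta(\xi)}{1+\eta\xi}\,\dd\nu(\xi)=0.
\end{equation}
At $\eta=0$, subtract $\rho x$ times the first from the second and use $(p+1)(xP_p-P_{p+1})=(1-x^2)P_p'$.
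The system becomes
\[
\sigma\rho^pP_p(x)+m=0,\qquad\rho^{p+1}(1-x^2)P_p'(x)=0.
\]
It has the solution $(\rho,x)=(1,c)$.
The Jacobian there is diagonal and invertible, because $P_p(c)$ and $P_p''(c)$ are non-zero.
Hence~\eqref{eq:endpoints} has a solution $u=u_\eta$ that is real analytic in $\eta$, with $u_0=\ee^{\ii\vartheta}$.

Let $\Lambda$ be the broken line from $\bar u_0$ through $0$ to $u_0$.
For $\eta>0$ we move its ends to $\bar u$ and $u$ inside small discs.
We cut $R$ along $\Lambda$.
The subscripts $+$ and $-$ denote boundary values from the left and from the right.
Define
\begin{equation}
\phi_\eta(\zeta)=\int_u^\zeta\frac{q(\xi)R(\xi)}{1+\eta\xi}\,\dd\xi,\qquad
q(\zeta)=\int\frac{v_\eta(\zeta)-v_\eta(\xi)}{\zeta-\xi}\,\dd\nu(\xi),\qquad G_\eta=\Sigma_\eta-\phi_\eta.
\end{equation}
For $|\zeta|>|u|$ we find
\[
G_\eta'(\zeta)=\frac{R(\zeta)}{1+\eta\zeta}\int\frac{v_\eta(\xi)}{\zeta-\xi}\,\dd\nu(\xi).
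\]
By~\eqref{eq:endpoints}, this is regular at $\zeta=-1/\eta$, and it is $O(\zeta^{-2})$ at infinity, also for $\eta=0$.
Therefore $G_\eta$ is single-valued and holomorphic on the Riemann sphere minus $\Lambda$.
By the maximum principle it is bounded on $|\zeta|\ge2$, uniformly in small $\eta$.
On $\Lambda$ we have $\phi_{\eta,+}+\phi_{\eta,-}=0$.
It follows that $\phi_\eta(\bar u)=0$, and that $\phi_\eta(\bar\zeta)=\overline{\phi_\eta(\zeta)}$ for $|\zeta|<1/\eta$.

Write $\phi=\phi_0$.
This function changes sign across $\Lambda$, vanishes to order at least $3/2$ at its ends, and equals $W(\zeta)+m\zeta+O(1)$ at infinity.
Hence $\phi=R^3h$ with a polynomial $h$.
The function $\zeta\phi'-(p+1)\phi$ is $R$ times a polynomial, and it equals $-pm\zeta+O(1)$ at infinity.
We obtain the scaling equation
\begin{equation}\label{eq:Euler}
\zeta\phi'-(p+1)\phi=-pmR.
\end{equation}
Integrating it from $u_0$ and from infinity gives
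\begin{align}
\phi(\zeta)&=-pm\,\zeta^{p+1}\int_{u_0}^\zeta R(\xi)\,\xi^{-p-2}\,\dd\xi,\label{eq:phi1}\\
\phi(\zeta)&=W(\zeta)+pm\int_1^\infty R(\rho\zeta)\,\rho^{-p-2}\,\dd\rho\qquad(|\zeta|\ge1).\label{eq:phi2}
\end{align}
In terms of $h$, \eqref{eq:Euler} reads $\zeta\big(3(\zeta-c)h+R^2h'\big)+pm=(p+1)R^2h$.
Put $\ell=u_0-\bar u_0$.
The value and the derivative of this identity at $u_0$ give
\begin{equation}\label{eq:h}
h(u_0)=-\frac{2pm}{3u_0\ell}\ne0,\qquad\frac{5\ell\,h'(u_0)}{h(u_0)}=\frac{(2p-1)\ell}{u_0}-6.
\end{equation}

We can now define the free energy:
\begin{equation}
g(\gamma)=\frac{\alpha\eta^{p+1}}2\big(G_\eta(-1/\eta)-G_\eta(\infty)\big),\qquad I(\gamma)=\int_\gamma^\beta g(\gamma')\,\dd\gamma'.
\end{equation}
Since $R=\zeta-c+(1-c^2)/(2\zeta)+O(\zeta^{-2})$, equation~\eqref{eq:Euler} shows that the coefficient of $\zeta^{-1}$ in $\phi$ is $pm(1-c^2)/(2(p+2))$.
By Cauchy's formula,
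\begin{equation}\label{eq:g}
g(\gamma)=\frac{\alpha\eta^{p+2}}{4\pi\ii}\oint_{|\zeta|=2}\frac{\phi_\eta(\zeta)\,\dd\zeta}{1+\eta\zeta}
=\alpha\eta^{p+2}\Big(\frac{pm(1-c^2)}{4(p+2)}+O(\eta)\Big).
\end{equation}
This is real and analytic in $\eta$.
Integration gives~\eqref{eq:I}.

\subsection{Signs of the phase}

\begin{lemma}\label{lem:signs}
We have $\re\phi_+<0$ on $\Lambda\setminus\{u_0,\bar u_0\}$.
There are also curves $\Lambda_\out$ and $\Lambda_\inn$ from $u_0$ to infinity in the upper half-plane, which end along the rays $\arg\zeta=\theta_a$ and $\arg\zeta=\theta_{a+1}$, such that
\[
\re\phi<0\ \text{ on }\Lambda_\out\setminus\{u_0\},\qquad\re\phi>0\ \text{ on }\Lambda_\inn\setminus\{u_0\}.
\]
The curves $\Lambda$, $\Lambda_\out$, $\Lambda_\inn$ meet only at $u_0$, where they lie in counterclockwise order.
\end{lemma}

\begin{proof}
On the ray through $u_0$, formula~\eqref{eq:phi1} becomes
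\begin{equation}\label{eq:ray}
\phi(ru_0)=-pm\,r^{p+1}\int_1^rR(\rho u_0)\,\rho^{-p-2}\,\dd\rho,\qquad R(\rho u_0)^2=(1-\rho)(1-\rho u_0^2).
\end{equation}
For $\rho<1$ the last expression has positive real part.
As $R_+(0)=-1$, it follows that $\re R_+(\rho u_0)<0$.
Hence $\re\phi_+(ru_0)<0$ for $0<r<1$.
At the origin, \eqref{eq:Euler} gives $\phi_+(0)=-pm/(p+1)$.
The first claim follows by conjugation symmetry.

Suppose that $a<b$, so that $\vartheta<\pi/2$ and $\theta_{a+1/2}<\pi/2$.
Consider the quadrant $Q=\{\re\zeta\ge c,\ \im\zeta\ge\sin\vartheta\}$.
Since $R^2=(\zeta-c)^2+\sin^2\vartheta$, we have $0<\arg R<\pi/2$ in the interior of $Q$, and $R=\ii|R|$ on its vertical side.
Thus~\eqref{eq:ray} gives $\re\phi(ru_0)<0$ for $r>1$.

Next we locate $\vartheta$.
Setting $\zeta=u_0$ in~\eqref{eq:phi2}, we get
\[
\ee^{\ii(p+1)(\vartheta-\theta_a)}=-(p+1)W(u_0)=p(p+1)m\int_1^\infty R(\rho u_0)\,\rho^{-p-2}\,\dd\rho,
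\]
and this number lies in the open first quadrant.
By Bruns' inequalities~\cite[Theorem~6.21.2]{Sz}, the $k$-th largest zero of $P_p$ is the cosine of an angle between $\frac{(2k-1)\pi}{2p+1}$ and $\frac{2k\pi}{2p+1}$.
Since $c$ lies between the $a$-th and $(a+1)$-st zeros, $\theta_{a-1/2}<\vartheta<\theta_{a+3/2}$.
The two facts together give
\begin{equation}
\theta_a<\vartheta<\theta_{a+1/2}.
\end{equation}
So the ray through $u_0$ lies in the valley of $\re W$ centred at $\theta_a$.

Choose $\theta'$ slightly larger than $\theta_{a+1/2}$, with $\theta'<\pi/2$ and $(p+1)(\theta'-\vartheta)<\pi/2$.
Go up the vertical side of $Q$ from $u_0$ until $\arg\zeta=\theta'$.
On this segment~\eqref{eq:phi1} reads
\[
\phi(\zeta)=pm\int_{u_0}^\zeta|R(\xi)|\,\zeta^{p+1}\xi^{-p-2}\,|\dd\xi|.
\]
The argument of the integrand lies between $-\theta'$ and $(p+1)(\theta'-\vartheta)$, so $\re\phi>0$.
Continue outwards along the ray $\arg\zeta=\theta'$.
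This part lies in $Q$ and in the hill centred at $\theta_{a+1}$, so both terms of~\eqref{eq:phi2} have positive real part.

At a large radius, where $W$ dominates $\phi$, we join the rays of arguments $\vartheta$ and $\theta'$ by circular arcs to those of arguments $\theta_a$ and $\theta_{a+1}$.
This gives $\Lambda_\out$ and $\Lambda_\inn$.

If $a=b$, then $u_0=\ii$.
Formula~\eqref{eq:ray} shows that $\re\phi(\ii r)=0$ and $\phi'(\ii r)<0$ for $r>1$.
Thus $\re\phi$ is negative just to the right of this ray and positive just to the left.
The zero set of $\re\phi$ has exactly one end in each direction $\theta_{k+1/2}$, and $\theta_{a+1/2}=\pi/2$.
Hence these two regions contain the ends of the rays of arguments $\theta_a$ and $\theta_{a+1}$, and we take the curves inside them.
\end{proof}

We now assemble contours for $\eta>0$.
In a large fixed disc $|\zeta|\le r_0$ we use the curves of Lemma~\ref{lem:signs} and their conjugates, with the ends moved to $u$ and $\bar u$ inside two small fixed discs around $u_0$ and $\bar u_0$.
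Outside the large disc we use $\Gamma_\out$ and $\Gamma_\inn$.
From now on, $\Lambda_\out$ and $\Lambda_\inn$ denote the resulting curves, which run from $u$ around $z=0$ to $\bar u$.

On the parts with $|\zeta|\ge r_0$, the boundedness of $G_\eta$ gives $\re\phi_\eta=\psi(z)/(\alpha\eta^{p+1})+O(|\zeta|)$.
We apply~\eqref{eq:global} there, and Lemma~\ref{lem:signs} with the convergence $\phi_\eta\to\phi$ on the rest.
For $r_0$ large there is then $c_1>0$ such that, for all small $\eta$ and outside the two small discs,
\begin{equation}\label{eq:signs}
\re\phi_\eta\le-c_1|\zeta|^{p+1}\ \text{on }\Lambda_\out,\qquad
\re\phi_\eta\ge c_1|\zeta|^{p+1}\ \text{on }\Lambda_\inn,\qquad
\re\phi_{\eta,+}\le-c_1\ \text{on }\Lambda.
\end{equation}

\subsection{Ratio of partition functions}

\begin{proposition}\label{prop:ratio}
Uniformly for sufficiently small $\eta$ and sufficiently large $\tau$, we have $\mathcal Z_N\ne0$, the ratio $\mathcal Z_{N+1}/\mathcal Z_N$ is positive, and
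\begin{equation}\label{eq:ratio}
\log\frac{\mathcal Z_{N+1}}{\mathcal Z_N}=\frac{g(\epsilon N)}\epsilon+\frac{p+1}{12p}\,\frac1{\beta/\epsilon-N}+O\Big(\eta^2+\frac\eta{\tau^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The Riemann--Hilbert problem.}
Closed curves are oriented counterclockwise, and $\sigma_3=\operatorname{diag}(1,-1)$.
As in~\cite{BDJ}, we seek a matrix $Y$, holomorphic off the unit circle, with
\[
Y_+=Y_-\mat1{z^{-N}f}01,\qquad Y(z)z^{-N\sigma_3}\to\mathbf 1\quad(z\to\infty).
\]
There is at most one solution.
Its first row is determined by a monic polynomial of degree $N$ whose coefficients solve the linear system with the Toeplitz matrix of $f$, and every solution of that system gives an admissible first row.
So the existence of $Y$ implies $\mathcal Z_N\ne0$.
Cramer's rule then gives $Y_{12}(0)=\mathcal Z_{N+1}/\mathcal Z_N$.

Write $f=f_0f_\infty$, where $f_0$ contains the couplings $t_n$ and $f_\infty$ the couplings $\tilde t_n$.
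Multiply $Y$ on the right by $(z^{-N}f_\infty)^{\sigma_3}$ outside the circle, and by $f_0^{\sigma_3}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ inside.
The new matrix $X$ satisfies $X(\infty)=\mathbf 1$ and $X_{11}(0)=Y_{12}(0)$, and its jump is
\[
\mat1{-E^{-1}}E0=\mat10E1\mat1{-E^{-1}}01.
\]
Both factors are holomorphic in $\mathbb C\setminus\{0\}$.
We move the first to $\Lambda\cup\Lambda_\out$ and the second to $\Lambda\cup\Lambda_\inn$.
A constant diagonal conjugation replaces $E$ by $\ee^{\tau\Sigma_\eta}$.
These steps are reversible and preserve $X_{11}(0)$.

Now set $M=\ee^{\tau G_\eta(\infty)\sigma_3/2}X\ee^{-\tau G_\eta\sigma_3/2}$, regarded as a function of $\zeta$.
Then $M(\infty)=\mathbf 1$, and the jumps on $\Lambda_\out$, $\Lambda_\inn$ and $\Lambda$ are, respectively,
\begin{equation}\label{eq:jumps}
\mat10{\ee^{\tau\phi_\eta}}1,\qquad\mat1{-\ee^{-\tau\phi_\eta}}01,\qquad\mat{\ee^{\tau\phi_{\eta,+}}}{-1}10.
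\end{equation}
If a bounded solution $M$ exists, then $\mathcal Z_N\neq0$ and
\begin{equation}\label{eq:M11}
\mathcal Z_{N+1}/\mathcal Z_N=\ee^{g(\epsilon N)/\epsilon}\,M_{11}(-1/\eta).
\end{equation}

\emph{Parametrices.}
Put
\[
\chi=\Big(\frac{\zeta-u}{\zeta-\bar u}\Big)^{1/4},\qquad B=\mat1{-\ii}{-1}{-\ii},\qquad\Pi=B^{-1}\chi^{-\sigma_3}B,
\]
where $\chi$ is cut along $\Lambda$ and $\chi(\infty)=1$.
Since $\chi_+=\ii\chi_-$, the matrix $\Pi$ has the jump $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on $\Lambda$.

By~\eqref{eq:h}, the equation $\frac43y^{3/2}=\tau\phi_\eta$ defines a conformal coordinate $y$ in the small disc around $u_0$.
The function $\re\phi_\eta$ has three zeros on the boundary circle.
Going around this circle from the right side of $\Lambda$, through $\Lambda_\out$ and $\Lambda_\inn$, to the left side of $\Lambda$, we meet the signs $+,-,+,-$.
We can therefore choose the branch of $y$ so that $\arg y$ at these four points is at distance less than $\pi/3$ from $0$, $2\pi/3$, $4\pi/3$ and $2\pi$.

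Let $A_0=\Ai(y)$ and $A_1=\ee^{-2\pi\ii/3}\Ai(\ee^{-2\pi\ii/3}y)$.
In the three successive regions of the disc, let $A$ be the matrix with first row
\[
(A_0,\ A_1),\qquad(A_0+A_1,\ A_1),\qquad(A_0+A_1,\ -A_0),
\]
whose second row is the $y$-derivative of the first.
Then
\[
\Pi_u=2\sqrt\pi\,B^{-1}\chi^{-\sigma_3}y^{\sigma_3/4}A\,\ee^{\tau\phi_\eta\sigma_3/2}
\]
has exactly the jumps~\eqref{eq:jumps} in the disc, because $\chi^{-1}y^{1/4}$ is holomorphic and non-zero there.
The standard expansions of $\Ai$ and $\Ai'$ give, on the boundary circle,
\begin{equation}\label{eq:match}
\Pi_u\Pi^{-1}=\mathbf 1+\frac\Delta\tau+O(\tau^{-2}),\qquad
\Delta=\frac1{36\phi_\eta}B^{-1}\mat0{5\chi^{-2}}{-7\chi^2}0B.
\end{equation}
In particular $\Delta_{11}=(7\chi^2-5\chi^{-2})/(72\phi_\eta)$.
Near $\bar u$ we use the reflected matrix $\overline{\Pi_u(\bar\zeta)}$.

At $\eta=0$ we have $\phi=R^3h$ and $R=(\zeta-\bar u_0)\chi^2$.
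Using~\eqref{eq:h}, we find
\[
\operatorname*{Res}_{u_0}\Delta_{11}=\frac{12+5\ell h'(u_0)/h(u_0)}{72\,\ell^2h(u_0)}=-\frac{6u_0/\ell+2p-1}{48pm}.
\]
The residue at $\bar u_0$ is the conjugate, and $\re(u_0/\ell)=\frac12$.
For small $\eta$ the two residues therefore sum to
\begin{equation}\label{eq:res}
-\frac{p+1}{12pm}+O(\eta).
\end{equation}

\emph{The error.}
We look for $M$ in the form $\mathcal E\Pi$ outside the two discs, and $\mathcal E$ times the local parametrix inside them.
By~\eqref{eq:signs} and~\eqref{eq:match}, the jump of $\mathcal E$ differs from $\mathbf 1$ by $O(\tau^{-1})$ in $L^1\cap L^\infty$.
Off the two circles the difference is exponentially small in $\tau$.
The jump contour consists of a fixed piece and of part of a dilate of $\Gamma_\out\cup\Gamma_\inn$.
Its length in any disc is thus at most a constant times the radius, so its Cauchy operator is bounded on $L^2$ uniformly in $\eta$~\cite{David}.
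By the small norm theorem~\cite{DKMVZ}, $\mathcal E$ exists for large $\tau$, and $\|\mathcal E_--\mathbf 1\|_{L^2}=O(\tau^{-1})$.

The point $-1/\eta$ is at distance of order $1/\eta$ from the contour.
The Cauchy integral for $\mathcal E$ and~\eqref{eq:res} give
\[
\mathcal E_{11}(-1/\eta)=1+\frac{p+1}{12pm}\,\frac\eta\tau+O\Big(\frac{\eta^2}\tau+\frac\eta{\tau^2}\Big),\qquad\mathcal E_{12}(-1/\eta)=O\Big(\frac\eta\tau\Big).
\]
At the same point $\Pi_{11}=(\chi+\chi^{-1})/2=1+O(\eta^2)$ and $\Pi_{21}=O(\eta)$.
Since $m\tau/\eta=\beta/\epsilon-N$ and the partition functions are real, the proposition follows from~\eqref{eq:M11}.
\end{proof}

\subsection{Left tail and free energy}

Choose $\delta_0\in(0,\beta)$ small and $s_0$ large, so that Proposition~\ref{prop:ratio} applies whenever $\epsilon N>\beta-\delta_0$ and $s\le-s_0$.
Let $N\le N'$ be two such integers, and mark the variables of $N'$ with a prime.
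We sum~\eqref{eq:ratio} from $N$ to $N'-1$.

By~\eqref{eq:g}, $g$ is monotone, so replacing the sum of the first terms by an integral costs $O(g(\epsilon N)/\epsilon)=O(\tau\eta)$.
There are at most $m\tau/\eta$ terms, so the errors $O(\eta^2)$ also sum to $O(\tau\eta)$.
Since $\eta/\tau^2=m/(L|s|\tau)$, the remaining errors sum to $O(1/\tau')$.
Hence
\begin{equation}\label{eq:sum}
\log\frac{\mathcal Z_N}{\mathcal Z_{N'}}=-\frac{I(\epsilon N)-I(\epsilon N')}{\epsilon^2}-\frac{p+1}{12p}\log\frac s{s'}+O\Big(\tau\eta+\frac1{\tau'}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(i)]
We use the minimal model of Section~\ref{sec:example}.
Fix $s<s'<-s_0$ and let $\epsilon\to0$.
Then $\eta\to0$ while $\tau$ stays bounded, and $\epsilon^{-2}I(\epsilon N)\to C_{a,b}|s|^{2(p+1)/p}$ by~\eqref{eq:I}.
Put
\[
\Phi(s)=F_{a,b}(s)\,|s|^{\frac{p+1}{12p}}\exp\Big(C_{a,b}|s|^{\frac{2(p+1)}p}\Big).
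\]
Theorem~\ref{thm:edge} and~\eqref{eq:sum} give $\Phi(s)=\Phi(s')\exp O(|s'|^{-(p+1)/p})$, uniformly in $s<s'$.
If $F_{a,b}$ vanished at one point of $(-\infty,-s_0)$, it would therefore vanish on all of this interval.
That is impossible, since $F_{a,b}$ is entire and tends to $1$ at $+\infty$.
By Cauchy's criterion, $\Phi$ has a non-zero limit at $-\infty$, with the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free} for $\gamma<\beta$]
Increase $s_0$ so that $F_{a,b}(-s_0)\ne0$, and take $N'=\lfloor\beta/\epsilon-Ls_0\rfloor$.
By Theorem~\ref{thm:edge}, $\log|\mathcal Z_{N'}/Z|$ is bounded for small $\epsilon$, and so is $\epsilon^{-2}I(\epsilon N')$.
Hence~\eqref{eq:sum} gives
\[
\log|\mathcal Z_N/Z|=-\epsilon^{-2}I(\epsilon N)+O(\tau).
\]
By~\eqref{eq:I}, the main term is of order $\tau^2$.
This proves~\eqref{eq:uniform}, and with it the formula for $\mathcal F$.
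\end{proof}

\section{Discussion}

For critical points satisfying Definition~\ref{def:class}, the order $p$ fixes the fluctuation scale, the order of the transition, and the power of $|s|$ in the left tail.
For $p\ge4$ it does not fix the scaling function.
There are $\lfloor p/2\rfloor$ functions $F_{a,b}$ of order $p$, which are distinguished by their rates $d_{a,b}$, and the global position of the contours decides which one appears.
Only the Hermitian one, $a=b$, is a probability distribution.

Several questions remain.
We have not computed $\kappa_{a,b}$, nor determined its sign when $a\ne b$.
One approach would be to continue Proposition~\ref{prop:ratio} for the minimal model down to $\gamma=0$, where the matrix integral should become Gaussian.
By Theorem~\ref{thm:tails}, $F_{a,b}$ has at most finitely many real zeros, and it is natural to ask whether it has any.
Their absence would be the analog of the absence of real poles of the Hastings--McLeod solution.
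Finally, we have not treated couplings that satisfy the local tuning (i) but not the contour condition (ii).
Other saddle points can then compete with $z=1$, and the resulting phase structure is still to be described.

\end{document}
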